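# A boosting approach for estimating multiple Gaussian or nonparanormal graphical models related by an unknown tree

Claude

*Autonomous unpublished manuscript*

**Abstract** Networks measured in related contexts often descend from one another along a lineage that is not observed. We study $K$ precision matrices of dimension $p$, with $n$ samples each, placed on an unknown tree. The root has $s$ nonzero entries, and the branches alter $rK$ entries in total, where $r\ge1$. The shared-plus-individual model is the case of a star. We propose a polynomial-time estimator, SHRUB (SHaRing over Unknown Branches). Assuming only bounded eigenvalues and at least polylogarithmic $n$, its average squared Frobenius error is at most
$$\frac{s}{nK}+\frac rn+\frac{\min\{p,\,r\sqrt K\}}{n}$$
up to logarithmic factors. The first two terms form the minimax rate, so an unknown tree costs only logarithms when $r\ge p$. The third term is computational, and exhaustive search avoids it. Under the bipartite planted clique conjecture, no polynomial-time estimator improves it by a polynomial factor when $n\ge p$ or $r^2K\le np$. The upper bound also holds for nonparanormal data.

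**Keywords** Graphical model · Multi-task learning · Seriation · Computational lower bound

## List of symbols

| | |
|---|---|
| $K,\ p,\ n$ | Numbers of contexts, variables, and samples per context (each at least 2) |
| $n_{tot}$ | $Kn$ |
| $\Sigma_a,\ \Omega_a$ | Covariance and precision matrix of context $a$ |
| $M$ | All eigenvalues of all $\Omega_a$ lie in $[1/M,M]$ |
| $s,\ h$ | Size of the root and total number of changes on the tree |
| $B,\ G$ | Current estimate and its residual |
| $\ell$ | $\lceil C_M\log(Kpn)\rceil$, for a sufficiently large constant $C_M$ |
| $\sigma,\ \lambda,\ \nu$ | $\ell^{23}n^{-1/2}$, $\ \ell^{34}\sigma$, $\ \sigma^2\sqrt K$ |

## 1 Introduction

The conditional dependency graph of a Gaussian vector is given by the nonzero entries of its precision matrix. Genomic and neuroimaging studies measure the same $p$ variables in $K$ contexts, often with few samples in each. Joint estimation aims to replace the per-context sample size $n$ by the total $n_{tot}$.

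This requires a model of how the contexts are related. The SIMULE estimator of Wang, Singh and Qi (2017) writes each precision matrix as one shared part plus a sparse individual part. Its authors list several competing penalties, each encoding a fixed relationship, and leave richer relationships to future work.

Such relationships are common. Cell types form lineages, subjects form clusters, and disease stages form a progression. An edge may then be common to ten contexts, or to half of them, and neither "shared" nor "individual" describes it. Usually the relationship is also unknown. It cannot simply be estimated first, because a change may be invisible in every single context and appear only after the right contexts have been pooled.

We ask how much of the benefit of joint estimation survives when the hierarchy is arbitrary and unknown. Our contributions are as follows.

- *Estimator.* SHRUB (Sect. 2) runs in polynomial time and needs no tree, clustering or sparsity level as input.
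- *Convergence rate.* It satisfies an oracle inequality over all trees (Theorem 1). We impose no separation, minimum signal, degree or incoherence condition. The graphs may be dense and $n$ may be far smaller than $p$, so that no context can be estimated on its own.
- *Extension.* The same guarantee holds when each context has its own unknown monotone marginal transformations (Theorem 2).
- *Statistical and computational limits.* Without a time limit, an unknown tree costs only a logarithm (Theorem 3). In polynomial time it can cost a factor $\sqrt K$, conditionally on a planted clique conjecture (Theorem 4). SHRUB matches this loss.

## 2 Method: SHRUB

An *array* $U=(U_1,\dots,U_K)$ is a list of $p\times p$ matrices, not necessarily symmetric. We also view it as a $K\times p^2$ matrix with rows $U_a$ and columns $U_{\cdot e}$. Euclidean (Frobenius) norms are written $\|\cdot\|$, the entrywise $\ell_1$ norm is $\|\cdot\|_1$, and the spectral norm is $\|\cdot\|_{op}$.

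Every row of $\bar U$ equals the average row of $U$. The array $U1_{\mathcal C}$ keeps the columns in $\mathcal C$ and sets the others to zero. Scalar functions act entrywise, and $\mathrm{soft}_t(x)=\mathrm{sign}(x)(|x|-t)_+$. Constants $c,C$ and those in $O(\cdot)$ depend only on $M$, unless stated otherwise.

### 2.1 Background: the residual of a precision matrix

Context $a$ provides $n$ independent samples from $N(0,\Sigma_a)$, independently across contexts. CLIME (Cai et al. 2011) and SIMULE constrain the empirical version of the residual
$$G_a=\Sigma_aB_a-I .$$
As in Liu and Luo (2015), we regard $G$ as the gradient of
$$\mathcal L(B)=\tfrac12\sum_a\operatorname{tr}\big[(B_a-\Omega_a)^T\Sigma_a(B_a-\Omega_a)\big].$$
This loss is convex and $M$-smooth. With $y=\|B-\Omega\|$,
$$\frac{y^2}{2M}\le\mathcal L(B)\le\frac{My^2}{2},\qquad \|G\|\le My,\qquad \langle G,B-\Omega\rangle\ge\frac{y^2}{M}.\tag{1}$$

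Assume $n\ge\ell^{42}$, and split each sample into $\ell^{40}$ batches of size $\lfloor n/\ell^{40}\rfloor$. A *fresh residual* is $\hat G_a=\hat\Sigma_aB_a-I$, where $\hat\Sigma_a$ is the second-moment matrix of the next unused batch of context $a$.

### 2.2 Contexts on a tree

An array $\Theta$ has an *$(s,h)$-description* if there is a rooted tree, with a $p\times p$ matrix at each vertex, such that:

1. each $\Theta_a$ appears at some vertex;
2. the root matrix has at most $s$ nonzero entries;
3. the number of entries in which a child differs from its parent, summed over all branches, is at most $h$.

Unobserved ancestors are allowed. Let $\mathcal T(s,r)$ be the class of arrays of symmetric matrices with eigenvalues in $[1/M,M]$ that have an $(s,rK)$-description.

We use three consequences of a description. At most $h$ columns of $\Theta$ are nonconstant, and at most $s+h$ are nonzero. Also, a depth-first traversal crosses each branch twice. It therefore gives an order of the contexts in which consecutive rows differ in at most $2h$ entries altogether. We call this the *hidden order*.

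### 2.3 SHRUB: sharing over unknown branches

An error of size $\tau$ becomes visible after about $\lambda^2/\tau^2$ contexts are averaged. Cut the hidden order into blocks of that length. Each change spoils one column of one block, at a squared cost of order $\lambda^2$ whatever the value of $\tau$.

Where the truth is constant on a block, isolated errors appear as differences between rows of $B$. Widespread errors appear when $G$ is averaged over contexts with nearly equal values of $B$. SHRUB searches for both kinds at every scale, without knowing the blocks.

Put $\tau_j=2^j\lambda/\sqrt K$ and $k_j=\lceil K4^{-j}\rceil$. Let $J$ be the least positive integer with $\tau_J\ge2M$, so $J\le\ell$. Define odd, piecewise linear functions as follows.

- For $j\ge1$, $\psi_j$ is zero on $[0,\tau_j/2]$, rises to $\tau_j$ at $\tau_j$, falls to zero at $2\tau_j$, and stays zero afterwards.
- $\psi_0$ is the identity on $[0,\tau_0]$, falls to zero at $2\tau_0$, and stays zero afterwards.

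These functions are 2-Lipschitz, $|\psi_j(x)|\le\min\{|x|,\tau_j\}$, and
$$x=\sum_{j=0}^J\psi_j(x)\qquad\text{for }|x|\le2M.\tag{2}$$

For $j\ge1$, let $\mathcal V_j$ be the set of multiples of $\gamma_j=\ell^{-4}\tau_j$ in $[-M-\gamma_j,M+\gamma_j]$. Let $[x]_j$ be a nearest point of $\mathcal V_j$ to $x$. Given $B$ and a column set $\mathcal C$, the *lift* $\mathcal J=\mathcal J_{j,\mathcal C}$ splits each column according to the rounded values of $B$:
$$(\mathcal JU)_{a,(e,v)}=U_{ae}\,1\{[B_{ae}]_j=v\},\qquad e\in\mathcal C,\ v\in\mathcal V_j .$$
It satisfies $\|\mathcal JU\|=\|U1_{\mathcal C}\|$. Its adjoint is $\mathcal J^*$. Finally, $\mathcal A_k$ is the polytope of symmetric $K\times K$ matrices with entries in $[0,1/k]$ and row sums one.

**Algorithm 1 (SHRUB).** Start from $B=0$ and repeat the following round $\ell^{14}$ times.

1. *Screening.* Take two fresh residuals $\hat G,\hat G'$. Let $\mathcal C_0$ contain all columns, and let
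$$\mathcal C_1=\{e:\ \langle\hat G_{\cdot e},\hat G'_{\cdot e}\rangle>6\nu\ \text{ or }\ \|(B-\bar B)_{\cdot e}\|^2>\nu\}.$$

2. *Smoothers.* Start a list with the pair $(K^{-1}\mathbf 1\mathbf 1^T,\mathrm{id})$. For each $\mathcal C\in\{\mathcal C_0,\mathcal C_1\}$ and $1\le j\le J$, put $\mathcal J=\mathcal J_{j,\mathcal C}$ and $Q_0=I_K$. For $0\le t<\ell^{24}$, add $(I-Q_t,\mathcal J)$ to the list, take two fresh residuals, and compute
$$A_t\in\arg\max_{A\in\mathcal A_{k_j}}\big\langle A,\ (Q_t\mathcal J\hat G)(Q_t\mathcal J\hat G')^T\big\rangle,\qquad Q_{t+1}=(I-A_t^2)Q_t .$$

3. *Proposals.* Take one more fresh residual $\hat G$. Form directions $U$ with gains $g$ in two ways.

   (a) Let $\mathcal D_a$ consist of the vectors
   $$\psi_j(B_a-B_b)1_{\mathcal C},\quad \psi_0(B_a)1_{\mathcal C},\quad (B_a-\bar B_a)1_{\mathcal C^c},\quad \psi_0(\bar B_a)1_{\mathcal C^c}$$
   over all $b$, all $1\le j\le J$ and both sets $\mathcal C$. Normalize its nonzero members, and let $u_a$ maximize $|\langle\hat G_a,u\rangle|$ among them ($u_a=0$ if there are none). Propose $U_a=\mathrm{soft}_\sigma(\langle\hat G_a,u_a\rangle)u_a$, with $g=\|U\|$.

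   (b) For each listed pair $(R,\mathcal J)$, let $\rho(R)$ be the largest row norm of $R$, and put $V=\mathrm{soft}_{\sigma\rho(R)}(R\mathcal J\hat G)$. Propose $U=\frac14\mathcal J^*R^TV$, with $g=\|V\|/2$.

4. *Update.* Choose the proposal with the largest gain $g_*$. Replace $B$ by $B-U/M$, and truncate the singular values of each $B_a$ at $M$.

The output $\hat\Omega_a$ is the Frobenius projection of $B_a$ onto the symmetric matrices with eigenvalues in $[1/M,M]$.

### 2.4 Optimization

Each $A_t$ solves a linear program in $K^2$ variables, and $|\mathcal V_j|=O(\sqrt{nK})$. The other operations are matrix products, thresholding and spectral decompositions. The running time is therefore polynomial in $K$, $p$ and $n$. The only input besides the data is $M$.

## 3 Method variation: nonparanormal SHRUB (NSHRUB)

Now let each $\Sigma_a$ be a correlation matrix. Suppose the Gaussian coordinates are observed through unknown strictly increasing functions, which may differ between contexts.

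For two observations $Z,Z'$ from context $a$, the vector $\xi=\mathrm{sign}(Z-Z')$ satisfies
$$\Sigma_a=\sin\big(\tfrac\pi2\,\mathbb E\xi\xi^T\big)$$
entrywise (see Liu et al. 2012). The plug-in estimate is biased, and its bias need not average out over contexts. We estimate the sine series term by term instead.

From $2\ell$ observations, form $\ell$ independent sign vectors. Let $\xi^{[i]}$ be the entrywise product of the first $i$ of them. Writing $\sin(\pi x/2)=\sum_i\alpha_ix^i$, put
$$\Xi=\sum_{i=1}^{\ell}\alpha_i\,\xi^{[i]}(\xi^{[i]})^T .$$
NSHRUB is Algorithm 1 with $\hat\Sigma_a$ replaced by the average of $\Xi$ over disjoint groups of $2\ell$ observations in the batch.

## 4 Related work

### 4.1 Connecting to past multi-graph studies

**Table 1** How joint estimators treat the relationship among contexts

| References | Relationship |
|---|---|
| Wang et al. (2017); Zhao et al. (2024) | Star |
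| Danaher et al. (2014) | All pairs fused, or common support |
| Kolar et al. (2010); Parikh et al. (2011) | Known order or known tree |
| Ma and Michailidis (2016) | Known sharing groups |
| Saegusa and Shojaie (2016); Price et al. (2021) | Given, or estimated by clustering |
| This paper | Any unknown tree, with no separation |

The closest risk bound is that of Zhao et al. (2024). For a star it has order $(s+h)\log(Kp)/n_{tot}$ per context. Li and Li (2026) obtain sharp rates in a related regression model. We know of no earlier polynomial-time estimator with a comparable guarantee over unknown trees.

### 4.2 Seriation and computational barriers

Estimating a matrix whose rows are in an unknown order is called statistical seriation (Flammarion et al. 2019). The efficient procedures of Liu and Moitra (2020) and Pilliat et al. (2023) rely on monotone columns. Our columns need not be monotone, and we have no unbiased observations of their entries.

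Computational barriers for hidden blocks are known in submatrix detection (Ma and Wu 2015) and clustering (Even et al. 2024). Our reduction adapts the Gaussianization of Ma and Wu. It also uses the device of planting extra blocks next to the hidden one (compare Kothari et al. 2023). The main new point is the upper bound: arbitrary trees, with changes of arbitrary sizes, are no harder than these flat instances.

### 4.3 Borrowed techniques

The outer loop is gradient boosting (Friedman 2001). Step 2 is an energy-decrement argument in the style of the weak regularity lemma (Frieze and Kannan 1999). Testing residuals on level sets of the current estimate comes from multicalibration (Hébert-Johnson et al. 2018).

## 5 Theoretical analysis

### 5.1 Theoretical analysis for basic SHRUB

**Lemma 1** *Suppose $B$ and an array $V$ are determined before a batch is read, and $\max_a\|B_a\|_{op}\le M$. With conditional probability at least $1-e^{-\ell}$,*
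$$|\langle\hat G-G,V\rangle|\le\sigma\|V\|.\tag{3}$$

The proofs apply (3) to single entries, dictionary vectors, entries of $R\mathcal J\hat G$, and the inner products in Steps 1 and 2. Each test array is determined before the batch concerned is read, and none depends on $\Theta$. There are $O(\ell^{70}(Kpn)^3)\le e^{\ell/2}$ of them. The *good event*, on which all these inequalities hold, has probability at least $1-e^{-\ell/2}$. The next two lemmas hold on this event.

**Lemma 2** *Each round lowers $\mathcal L$ by at least $g_*^2/(2M)$. Moreover:*

*(a) For $c_{ab}\in\mathcal D_a$ and any row-stochastic matrix $w$,*
$$\sum_{a,b}w_{ab}\langle G_a,c_{ab}\rangle\le(g_*+2\sigma\sqrt K)\Big(\sum_{a,b}w_{ab}\|c_{ab}\|^2\Big)^{1/2}.$$

*(b) For each listed pair $(R,\mathcal J)$ and every $S$,*
$$\langle R\mathcal JG,S\rangle\le2g_*\|S\|+2\sigma\rho(R)\|S\|_1 .$$

The smoothers work for all partitions of the contexts at once.

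**Lemma 3** *Let $\mathcal J=\mathcal J_{j,\mathcal C}$ and $\delta_{\mathcal C}=2\sigma\sqrt K\|G\|+\sigma^2K\sqrt{|\mathcal C|}$. Let $\Pi$ be the averaging matrix of any partition of the contexts into blocks of size at least $k_j$. If $\Pi S=S$, then*
$$\langle\mathcal JG,S\rangle\le\big(2g_*+\ell^{-6}\|G\|+\sqrt{2\delta_{\mathcal C}}\big)\|S\|+2\sigma\ell^{24}k_j^{-1/2}\|S\|_1 .$$

The next lemma is deterministic. It shows that the two kinds of proposal account for the whole error, although $B$ need not respect the tree.

**Lemma 4** *Let $B$ and $\Theta$ have entries in $[-M,M]$, let $\Theta$ have an $(s,h)$-description, and put $E=B-\Theta$. For each $1\le j\le J$ and each $\mathcal C$, there is a matrix $\Pi$ as in Lemma 3 such that*
$$\psi_j(E)1_{\mathcal C}=T+\mathcal J_{j,\mathcal C}^*S+N .$$
*Here $T_a=\sum_b\Pi_{ab}c_{ab}$ with $c_{ab}=\psi_j(B_a-B_b)1_{\mathcal C}$, and $\Pi S=S$. Furthermore,*
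$$\sum_{a,b}\Pi_{ab}\|c_{ab}\|^2\le2\|E\|^2+8h\lambda^2,\qquad \|N\|\le20\ell^{-2}\|E\|+6\lambda\sqrt h,$$
$$\|S\|\le5\ell^4\|E\|,\qquad k_j^{-1/2}\|S\|_1\le10\ell^8\|E\|^2/\lambda .$$

**Theorem 1** *Suppose all $\Omega_a$ have eigenvalues in $[1/M,M]$ and $n\ge\ell^{42}$. With probability at least $1-(Kpn)^{-10}$, simultaneously for every $s,h$ and every $\Theta$ with an $(s,h)$-description,*
$$\|\hat\Omega-\Omega\|^2\le4M^6\|\Theta-\Omega\|^2+\frac{\ell^{120}}{n}\Big(s+h+\min\{Kp,\ (h+K)\sqrt K\}\Big).$$

Define the *risk* as $K^{-1}\mathbb E\|\hat\Omega-\Omega\|^2$. The loss per context is always $O(p)$, so the failure event contributes negligibly. For $r\ge1$, the risk of SHRUB on $\mathcal T(s,r)$ is therefore at most
$$C\ell^{120}\Big(\frac{s}{n_{tot}}+\frac rn+\frac{\min\{p,r\sqrt K\}}{n}\Big).\tag{4}$$

### 5.2 Theoretical analysis for NSHRUB

**Theorem 2** *In the nonparanormal model, Theorem 1 and (4) hold for NSHRUB, with $\Omega_a$ the inverse latent correlation matrix.*

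### 5.3 Statistical and computational limits

In this subsection the data are Gaussian and $M\ge2$.

**Theorem 3** *(a) For $r\ge1$, an exhaustive-search estimator has risk at most $C\ell\,(s/n_{tot}+r/n)$ on $\mathcal T(s,r)$.*

*(b) Suppose $2p\le s\le cp\min\{p,\sqrt{n_{tot}}\}$ and $2\le r\le cp\min\{p,\sqrt n\}$. Every estimator has worst-case risk at least $c(s/n_{tot}+r/n)$ on $\mathcal T(s,r)$, even if the tree is known to be a star.*

Part (b) also shows that the pooled rate stated by Wang et al. (2017, Theorem 4) cannot cover the individual parts when $K$ is large.

We use the following assumption of Brennan and Bresler (2020).

**Conjecture (bipartite planted clique).** *Let $K_0,P_0\to\infty$ be polynomially related, and let $k=o(\sqrt{K_0})$ and $t=o(\sqrt{P_0})$. Consider a $K_0\times P_0$ matrix of independent fair bits, and the same matrix with a uniformly random $k\times t$ submatrix set to one. No randomized polynomial-time test distinguishes the two with error probability tending to zero.*

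**Theorem 4** *Assume the conjecture. Fix $\alpha,\beta,\varepsilon>0$ and $\gamma\ge0$. Let $p=\lceil K^\alpha\rceil$, $n=\lceil K^\beta\rceil$, $r=\lceil K^\gamma\rceil$, and*
$$t_*=\min\Big\{r\sqrt K,\ \sqrt{p\min\{n,p\}}\Big\}.$$
*No randomized polynomial-time estimator has worst-case risk at most $K^{-\varepsilon}t_*/n$ on $\mathcal T(p,r)$ for all large $K$.*

If $n\ge p$ or $r^2K\le np$, then $t_*=\min\{p,r\sqrt K\}$, which matches the last term of (4).

### 5.4 Identifiability and scope

The tree is generally not identifiable, and SHRUB does not estimate it. Theorem 1 competes with every description of every approximation to $\Omega$. The guarantees concern Frobenius error and do not assert exact support recovery.

One parameter range remains unmatched. When $n<p$, $r<p$ and $r^2K>np$, Theorem 4 gives only $\sqrt{np}$ in place of $\min\{p,r\sqrt K\}$.

The powers of $\ell$ are large and have not been optimized. The results determine polynomial rates, and Algorithm 1 is not tuned for practical use.

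## 6 Examples

We give three consequences of (4) in place of numerical experiments. Logarithmic factors are omitted.

*A progression in unknown order.* Suppose each step alters $r$ entries that have not changed before. An entry altered at step $i$ takes one value in $i$ contexts and another in $K-i$. Every shared-plus-individual description therefore has at least $r\lfloor K^2/4\rfloor$ individual entries. Beyond the common term $s/n_{tot}$, the bounds are:

| Method | Additional risk |
|---|---|
| Bound for the best star | $rK/n$ |
| SHRUB, any $r\ge1$ | $r\sqrt K/n$ |
| SHRUB, $r\ge p$ | $r/n$ |
| Exhaustive search | $r/n$ |

*Context-specific diagonals.* Allowing each context its own diagonal adds $p$ to $r$. The last term of (4) is then dominated by $r/n$. In this model, polynomial-time adaptation to an unknown tree costs only logarithms.

*Dense graphs.* Take $s=p^2$, $r\le p$ and $K\ge p$. The risk is at most $p/n$, while each $\|\Omega_a\|^2$ has order $p$. The average relative error thus tends to zero with polylogarithmically many samples per context, even when all $K$ graphs are complete.

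## 7 Proof of theorems

### 7.1 Lemma 1 and Theorem 2

*Proof* We use the Hanson–Wright inequality in the following form (Adamczak 2015). Suppose a centered random vector $x$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, or has independent coordinates bounded by $\kappa$. Then, for $q\ge2$,
$$\|x^TAx-\mathbb Ex^TAx\|_{L^q}\le C\kappa^2q\|A\|.\tag{5}$$
In the Gaussian case put $\Xi=XX^T$ for one observation $X$. By (5),
$$\|\langle A,\Xi-\mathbb E\Xi\rangle\|_{L^q}\le Cq\|A\|.\tag{6}$$

We next prove (6) for the matrix $\Xi$ of Sect. 3. We may take $A$ symmetric. Each sign vector has the law of $\mathrm{sign}(X)$ with $X\sim N(0,\Sigma_a)$. Following Barber and Kolar (2018), write $X=Y+(2M)^{-1/2}\zeta$, where $Y$ is centered Gaussian and $\zeta$ is an independent standard Gaussian vector.

Given $Y^1,\dots,Y^i$, the coordinates of $\xi^{[i]}$ are independent, with means
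$$\mu_c=\prod_{l\le i}\big(2\Phi(\sqrt{2M}\,Y^l_c)-1\big),$$
where $\Phi$ is the normal distribution function. The vector $\mu$ is centered and is a $2M\sqrt i$-Lipschitz function of a standard Gaussian vector.

Put $z=\xi^{[i]}-\mu$. Inequality (5) applies to $\mu^TA\mu$, and conditionally to $z^TAz$. The diagonal of $\xi^{[i]}(\xi^{[i]})^T$ is constant, so we may assume that $A$ has zero diagonal. Then $z^TAz$ has conditional mean zero. For the cross term, Hoeffding's inequality, Minkowski's inequality and Gaussian concentration give
$$\|z^TA\mu\|_{L^q}\le C\sqrt q\,\Big(\sum_c\|(A\mu)_c\|_{L^q}^2\Big)^{1/2}\le Cq\sqrt i\,\|A\|.$$
Since $\sum_ii|\alpha_i|<\infty$, (6) follows.

By independence, $\mathbb E\,\xi^{[i]}(\xi^{[i]})^T$ is the $i$th entrywise power of $\mathbb E\xi\xi^T$. Each entry of $\mathbb E\Xi-\Sigma_a$ is therefore at most $\sum_{i>\ell}|\alpha_i|\le e^{-\ell}$ in absolute value.

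In both models, $\hat\Sigma_a$ averages at least $n/(8\ell^{41})$ independent copies of $\Xi$, and
$$\langle\hat G-G,V\rangle=\sum_a\langle\hat\Sigma_a-\Sigma_a,\,V_aB_a^T\rangle .$$
Independent centered variables satisfy $\|\sum x_i\|_{L^q}\le2\sqrt q\,(\sum\|x_i\|_{L^q}^2)^{1/2}$. Hence the centered part has $L^\ell$ norm at most $C\ell^{22}\|V\|/\sqrt n$. The bias is at most $Mp\sqrt Ke^{-\ell}\|V\|\le\|V\|/\sqrt n$. Markov's inequality proves (3) in both models.

The proof of Theorem 1 uses the data only through (3), so Theorem 2 follows with it. □

### 7.2 Lemma 2

*Proof* If $|\hat x-x|\le t$ and $z=\mathrm{soft}_t(\hat x)$, then
$$xz\ge z^2,\qquad |x|\le|z|+2t.\tag{7}$$

For proposal 3(a), (3) and (7) give $\langle G,U\rangle\ge\|U\|^2=g^2$. The choice of $u_a$ also gives $|\langle G_a,c\rangle|\le(\|U_a\|+2\sigma)\|c\|$ for all $c\in\mathcal D_a$. Cauchy–Schwarz proves (a).

Every $A\in\mathcal A_k$ has $\|A\|_{op}\le1$. Thus $\|Q_t\|_{op}\le1$, and every listed $R$ has $\|R\|_{op}\le2$. Each entry of $R\mathcal J(\hat G-G)$ is a linear functional of $\hat G-G$ with norm at most $\rho(R)$. Applying (7) entrywise proves (b). For proposal 3(b) it also gives
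$$\langle G,U\rangle=\tfrac14\langle R\mathcal JG,V\rangle\ge g^2,\qquad \|U\|\le g .$$

By smoothness, the chosen proposal satisfies $\mathcal L(B-U/M)\le\mathcal L(B)-g_*^2/(2M)$.

It remains to check the truncation. Let $D=\sum_id_iu_iv_i^T$ be a singular value decomposition, and let $D'$ be its truncation at $M$. By convexity, the loss in context $a$ at $D$ minus the loss at $D'$ is at least
$$\langle\Sigma_aD'-I,\ D-D'\rangle=\sum_i(d_i-M)_+\big(Mu_i^T\Sigma_au_i-u_i^Tv_i\big)\ge0 .$$
So truncation does not increase $\mathcal L$. □

### 7.3 Lemma 3

*Proof* Put $X_t=Q_t\mathcal JG$. Fix $t$, write $X=X_t$, and let $\hat X,\hat X'$ be its two noisy versions in Step 2. Then
$$\langle\hat X_a,\hat X'_b\rangle-\langle X_a,X_b\rangle=\langle\hat X_a-X_a,X_b\rangle+\langle\hat X_a,\hat X'_b-X_b\rangle .$$
The map $Q_t\mathcal J$ is a contraction. Applying (3) to the two batches in turn bounds this expression in absolute value by $\sigma\|X_b\|+\sigma\|\hat X_a\|$. Applying (3) to single entries gives $\|\hat X\|\le\|G\|+\sigma\sqrt{K|\mathcal C|}$. Hence every $A\in\mathcal A_{k_j}$ satisfies
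$$\big|\langle A,\hat X\hat X'^T-XX^T\rangle\big|\le\sigma\sqrt K(\|X\|+\|\hat X\|)\le\delta_{\mathcal C}.$$

The matrix $\Pi$ is an orthogonal projection in $\mathcal A_{k_j}$. Optimality of $A_t$ gives
$$\|\Pi X_t\|^2\le\langle X_t,A_tX_t\rangle+2\delta_{\mathcal C}\le\|G\|\,\|A_tX_t\|+2\delta_{\mathcal C}.$$
Since $(I-A_t^2)^2\preceq I-A_t^2$,
$$\|X_{t+1}\|^2\le\|X_t\|^2-\|A_tX_t\|^2 .$$
Some $t<\ell^{24}$ therefore has $\|A_tX_t\|\le\ell^{-12}\|G\|$. For this $t$,
$$\|\Pi X_t\|\le\ell^{-6}\|G\|+\sqrt{2\delta_{\mathcal C}} .$$

Let $R=I-Q_t=\sum_{i<t}A_i^2Q_i$. Each row of $A_i$ has norm at most $k_j^{-1/2}$, so $\rho(R)\le\ell^{24}k_j^{-1/2}$. Finally,
$$\langle\mathcal JG,S\rangle=\langle R\mathcal JG,S\rangle+\langle\Pi X_t,S\rangle .$$
Bound the first term by Lemma 2(b) and the second by Cauchy–Schwarz. □

### 7.4 Lemma 4

*Proof* Write $\tau,k,\psi$ for $\tau_j,k_j,\psi_j$, and put $\eta=\ell^{-2}$. We have $k\tau^2\ge\lambda^2$. If $k\ge2$, we also have $k\tau^2\le2\lambda^2$.

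Cut the hidden order into consecutive blocks with sizes in $[k,2k)$, and let $\Pi$ average over these blocks. A *cell* is a pair consisting of a block $I$ and a column $e\in\mathcal C$. We study $D=\psi(E)1_{\mathcal C}-T$ on three types of cell.

*Broken cells.* These are the cells on which $\Theta$ is not constant. There are at most $2h$ of them, and none if $k=1$. Since $|D_{ae}|\le2\tau$, they contribute at most $32h\lambda^2$ to $\|D\|^2$. They contribute at most $8h\lambda^2$ to $\sum\Pi_{ab}\|c_{ab}\|^2$.

On every other cell, $\Theta$ has a constant value $\theta$, so $B_{ae}-B_{be}=E_{ae}-E_{be}$. Since $|\psi(x)|\le|x|$, these cells contribute at most $2\|E\|^2$ to $\sum\Pi_{ab}\|c_{ab}\|^2$. This proves the first bound. On such a cell,
$$D_{ae}=\frac1{|I|}\sum_{b\in I}\big[\psi(E_{ae})-\psi(E_{ae}-E_{be})\big].$$
Let $\mu^2=|I|^{-1}\sum_{b\in I}E_{be}^2$. Call the cell *light* if $\mu<\eta\tau$, and *heavy* otherwise.

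*Light cells.* If $|E_{ae}|>\tau/4$, the Lipschitz property gives
$$|D_{ae}|\le2\mu\le8\eta|E_{ae}| .$$
If $|E_{ae}|\le\tau/4$, then $\psi(E_{ae})=0$, and a summand is nonzero only when $|E_{be}|>\tau/4$. Markov's inequality gives
$$|D_{ae}|\le16\mu^2/\tau\le16\eta\mu .$$
Light cells thus contribute at most $320\eta^2\|E\|^2$ to $\|D\|^2$.

*Heavy cells.* Together they contain at most $\|E\|^2/(\eta\tau)^2$ entries. On a heavy cell, $D_{ae}=F_{I,e}(B_{ae})$, where
$$F_{I,e}(v)=\psi(v-\theta)-\frac1{|I|}\sum_{b\in I}\psi(v-B_{be}).$$
Define $S_{a,(e,v)}=F_{I,e}(v)$ when $a\in I$ and $(I,e)$ is heavy. Set all other entries of $S$ to zero. Then $\Pi S=S$.

The function $F_{I,e}$ is 4-Lipschitz, and the grid spacing is $\eta^2\tau$. On heavy cells, $\mathcal J^*S$ therefore differs from $D$ by at most $2\eta^2\tau$ per entry, and by at most $2\eta\|E\|$ in norm. Adding the three types of cell gives the bound on $N=D-\mathcal J^*S$.

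Any translate of $\psi$ is nonzero at no more than $5\eta^{-2}$ grid points. Hence $\sum_v|F_{I,e}(v)|\le10\tau\eta^{-2}$, and
$$\|S\|_1\le\frac{10\|E\|^2}{\eta^4\tau},\qquad \|S\|^2\le2\tau\|S\|_1\le\frac{20\|E\|^2}{\eta^4}.$$
Together with $\sqrt k\,\tau\ge\lambda$, these give the last two bounds. □

### 7.5 Theorem 1

*Proof* Work on the good event and fix $\Theta$. Truncating all entries to $[-M,M]$ preserves its description and does not increase $\|\Theta-\Omega\|$. We assume this has been done. Put
$$y_0^2=4M^4\|\Theta-\Omega\|^2+\ell^{72}\sigma^2\Big(s+h+\min\{Kp,(h+K)\sqrt K\}\Big).$$
We claim that in every round,
$$y=\|B-\Omega\|\ge y_0\quad\Longrightarrow\quad g_*\ge\ell^{-6}y.\tag{8}$$

Suppose instead that $y\ge y_0$ and $g_*<\ell^{-6}y$. Let $E=B-\Theta$. By (1) and the definition of $y_0$,
$$\langle G,E\rangle\ge\frac{y^2}{2M},\quad \|E\|\le2y,\quad \lambda\sqrt{s+h}\le\ell^{-2}y,\quad \sigma\sqrt K\le\ell^{-36}y.\tag{9}$$
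We will show that $\langle G,E\rangle\le Cy^2/\ell$, which contradicts (9) when $C_M$ is large.

*Step 1: the column set.* If $Kp\le(h+K)\sqrt K$, take $\mathcal C=\mathcal C_0$. Then $\sigma^2K\sqrt{|\mathcal C|}=\sigma^2Kp\le\ell^{-72}y^2$.

Otherwise take $\mathcal C=\mathcal C_1$. In this case $(h+K)\nu\le\ell^{-72}y^2$. Applying (3) to the two screening batches gives
$$\big|\langle\hat G_{\cdot e},\hat G'_{\cdot e}\rangle-\|G_{\cdot e}\|^2\big|\le2\sigma\|G_{\cdot e}\|+\nu\le\tfrac12\|G_{\cdot e}\|^2+3\nu .$$
Consequently,
$$\|G_{\cdot e}\|^2\le18\nu\quad\text{and}\quad\|(B-\bar B)_{\cdot e}\|^2\le\nu\qquad\text{for }e\notin\mathcal C_1.\tag{10}$$
A column in $\mathcal C_1$ has $\|G_{\cdot e}\|^2>2\nu$, or has $\|E_{\cdot e}\|^2>\nu$, or is nonconstant in $\Theta$. Hence
$$|\mathcal C_1|\le\frac{\|G\|^2+\|E\|^2}{\nu}+h=O(y^2/\nu),$$
and $\sigma^2K\sqrt{|\mathcal C_1|}=O(y\sqrt{K\nu})$. In both cases,
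$$\delta_{\mathcal C}=O(\ell^{-36}y^2).\tag{11}$$

*Step 2: scales $j\ge1$ on $\mathcal C$.* Use the decomposition of Lemma 4. By (9) and Lemma 2(a), $\langle G,T\rangle\le C\ell^{-6}y^2$. By Cauchy–Schwarz, $\langle G,N\rangle\le C\ell^{-2}y^2$. By Lemma 3 and (11),
$$\langle\mathcal JG,S\rangle\le C(\ell^{-6}y)(\ell^4y)+C\ell^{32}\frac\sigma\lambda y^2\le C\ell^{-2}y^2 .$$
Therefore $\langle G,\psi_j(E)1_{\mathcal C}\rangle\le C\ell^{-2}y^2$.

*Step 3: scale $0$ on $\mathcal C$.* The arrays $E$ and $B$ agree outside at most $s+h$ columns. So do $\bar E$ and $\bar B$. Since $|\psi_0|\le\lambda/\sqrt K$,
$$\|\psi_0(E)-\psi_0(B)\|\le2\lambda\sqrt{s+h},\qquad \|\psi_0(\bar E)-\psi_0(\bar B)\|\le2\lambda\sqrt{s+h}.\tag{12}$$
In particular, $\psi_0(B)$ and $\psi_0(\bar B)$ have norm $O(y)$. Lemma 2(a) applies to $\psi_0(B)1_{\mathcal C}$. With (9) and (12), it gives $\langle G,\psi_0(E)1_{\mathcal C}\rangle\le C\ell^{-2}y^2$.

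Summing over scales in (2) yields
$$\langle G,E1_{\mathcal C}\rangle\le Cy^2/\ell .$$

*Step 4: the remaining columns.* This step is needed only when $\mathcal C=\mathcal C_1$. On $\mathcal C^c$, write
$$E=(B-\bar B)-(\Theta-\bar\Theta)+\psi_0(\bar E)+\big(\bar E-\psi_0(\bar E)\big).$$
We bound the inner product of $G$ with each term restricted to $\mathcal C^c$.

By (10), the first two terms have norm at most $\|E\|+\sqrt{h\nu}=O(y)$. The first contributes at most $C\ell^{-6}y^2$, by Lemma 2(a). The second is supported on at most $h$ columns, so by (10) it contributes at most $Cy\sqrt{h\nu}\le C\ell^{-36}y^2$.

The third term contributes at most $C\ell^{-2}y^2$, by (12) and Lemma 2(a).

Call the restricted fourth term $S$. Its rows are identical, $\|S\|\le\|E\|$, and $\|S\|_1\le\|E\|^2/\tau_0$. Lemma 2(b) with $R=K^{-1}\mathbf 1\mathbf 1^T$ gives
$$\langle G,S\rangle\le2g_*\|E\|+2(\sigma/\lambda)\|E\|^2\le C\ell^{-6}y^2 .$$

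Altogether $\langle G,E\rangle\le Cy^2/\ell$. This proves (8).

*Step 5: iteration.* By Lemma 2, $\mathcal L$ never increases. If $y<y_0$ in some round, then (1) bounds the final squared error by $M^2y_0^2$.

Otherwise, (8) and Lemma 2 show that every round multiplies $\mathcal L$ by at most $1-\ell^{-12}M^{-2}$. Since $\mathcal L(0)\le KpM/2$, the final squared error is then at most
$$M^2Kp\,e^{-\ell^2/M^2}\le K/n\le y_0^2 .$$

The last projection does not increase the error. Substituting $\sigma^2=\ell^{46}/n$ completes the proof. □

### 7.6 Theorem 3

*Proof* (a) We use maximum likelihood over a finite class, in the manner of Barron and Cover (1991). Let $h=rK$. Let $\mathcal N$ consist of the arrays of symmetric matrices that have an $(s,h)$-description, entries in $e^{-\ell}\mathbb Z$, and eigenvalues in $[1/(2M),2M]$.

A member of $\mathcal N$ is specified by an order of the contexts, at most $s+h$ initial entries, and at most $2h$ changes. Thus
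$$\log|\mathcal N|\le C\ell(s+h+K).$$

Rounding $\Omega$ entrywise gives some $\Omega^\circ\in\mathcal N$. By Pinsker's inequality, this changes the law of the data by at most $Cp\sqrt{nK}e^{-\ell}$ in total variation.

Under $\Omega^\circ$, the probability that $\Theta$ has likelihood at least that of $\Omega^\circ$ is at most their Hellinger affinity. If $\mu_{ai}$ are the eigenvalues of $(\Omega^\circ_a)^{-1}\Theta_a$, this affinity is
$$\prod_{a,i}\Big(\frac{2\sqrt{\mu_{ai}}}{1+\mu_{ai}}\Big)^{n/2}\le\exp\big(-cn\|\Theta-\Omega^\circ\|^2\big).$$
By a union bound, the maximizer over $\mathcal N$ has squared error at most $C\ell(s+h+K)/n$, except with probability $e^{-\ell/2}$. The exceptional event contributes negligibly to the risk.

(b) Fix a graph with $\lfloor r/2\rfloor$ edges and maximum degree at most $\sqrt n$. In each context, add weights $\pm c'/\sqrt n$ on these edges to the identity, choosing the signs separately across contexts. For small $c'$, every choice lies in $\mathcal T(s,r)$ and is described by a star.

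Two choices differing in one sign have Kullback–Leibler divergence $O(c'^2)$. Assouad's lemma gives risk at least $cr/n$.

Repeat the argument with $\lfloor(s-p)/2\rfloor$ edges, maximum degree at most $\sqrt{n_{tot}}$, and weights $\pm c'/\sqrt{n_{tot}}$ common to all contexts. This gives $cs/n_{tot}$. □

### 7.7 Theorem 4

*Proof* Suppose such an estimator exists. We build a test that contradicts the conjecture. Constants here may depend on $\alpha,\beta,\gamma,\varepsilon$. As usual, continuous variables are sampled to sufficient polynomial precision.

Take $K$ even and $\delta=\min\{\varepsilon,\alpha,1\}/5$. Put
$$d=\min\{n,\lfloor p/2\rfloor\},\quad b=\lfloor p/(2d)\rfloor,\quad P_0=bd^2,$$
$$k=\lfloor K^{1/2-\delta}\rfloor,\quad t=\lfloor t_*K^{-2\delta}\rfloor,\quad m=\lfloor K/(2k)\rfloor .$$
Then $P_0\asymp p\min\{n,p\}$, so $t=o(\sqrt{P_0})$. Also, $t$ grows as a positive power of $K$. The input is a $(K/2)\times P_0$ bit matrix that may contain a planted $k\times t$ block.

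*Gaussianization.* Let $\mu=1/\log K$, and let $f_0$ be the standard normal density. Let $f_1$ be the $N(\mu,1)$ density conditioned on $x\le1/(2\mu)$. For large $K$ we have $f_1\le2f_0$.

Replace each 1 by a draw from $f_1$, and each 0 by a draw from $2f_0-f_1$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\mu,1)$ up to total variation $e^{-c\log^2K}$, which is negligible even when summed over all entries.

Call the result $Z$, and draw an independent standard Gaussian matrix $W$. Given the planted block, the matrices $Z^{\pm}=(Z\pm W)/\sqrt2$ are independent. Each has unit noise, with mean $\mu/\sqrt2$ on the block. Set $Z^-$ aside.

*Extra groups.* Append $K/2$ standard Gaussian rows to $Z^+$. Among them choose $m-1$ disjoint groups of $k$ rows. For each group, add $\mu/\sqrt2$ on an independent, uniformly random set of $t$ columns. Then permute all $K$ rows at random. Under the alternative, the hidden group and the added groups, together with their column sets, are exchangeable.

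*Gaussian samples.* Identify the $P_0$ columns with the entries of a block-diagonal matrix with $b$ blocks of size $d\times d$. Multiply row $a$ by $\eta=1/(3\sqrt n)$. It becomes $H_a+\eta W_a$, where $W_a$ is standard Gaussian on the blocks. The matrix $H_a$ is zero outside the groups. Within a group it has $t$ entries equal to $\theta=\eta\mu/\sqrt2$.

For each context and each block $H+\eta W$, draw standard Gaussian $d\times n$ matrices $X,W'$, and set
$$Y=(H+\eta W)X+W'(I_n-\eta^2X^TX)^{1/2}.$$
The square root exists except with probability $e^{-n/2}$, because $d\le n$. When it exists, $Y-HX$ is standard Gaussian given $X$.

Stack the matrices $X$ and $Y$, and add independent standard normal variables to reach dimension $p$. Up to total variation $o(1)$, each context now has $n$ independent Gaussian samples with precision matrix
$$\Omega_a=\begin{pmatrix}I+H_a^TH_a&-H_a^T\\-H_a&I\end{pmatrix}\oplus I .$$

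*Membership in the class.* A given row or column of $H_a$ has at least $c_0$ nonzero entries with probability at most
$$\big(t/(bd)\big)^{c_0}\le(4K^{-2\delta})^{c_0}.$$
For a large constant $c_0$, this happens for no row or column in any group, with probability $1-o(1)$. We condition on that event, which is symmetric in the groups.

Then $\|H_a\|_{op}\le c_0\theta=o(1)$, and $\Omega_a-I$ has at most $(c_0+2)t$ nonzero entries. Take the tree with root $I$ and one child per group. It has at most $m(c_0+2)t=O(rK^{1-\delta})$ changes. Hence $\Omega\in\mathcal T(p,r)$ for large $K$.

*The test.* Run the estimator, and read $\hat H_a$ from the $P_0$ relevant entries of $-\hat\Omega_a$. For each original row $a$, let $v_a=\hat H_a/\|\hat H_a\|$, or a fixed unit vector if $\hat H_a=0$. Declare a planted block if
$$\max_a\langle v_a,Z^-_a\rangle>\log K .$$

Under the null, $Z^-$ is standard Gaussian and independent of the $v_a$. The test errs with probability $o(1)$.

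Under the alternative, exchangeability bounds the expected average squared error over the hidden group by
$$\frac{K}{mk}\cdot\frac{K^{-\varepsilon}t_*}{n}=o(t\theta^2).$$
Here we used $t\theta^2=t/(18n\log^2K)$ and $2\delta<\varepsilon$.

With probability $1-o(1)$, some hidden row therefore has $\|\hat H_a-H_a\|\le\|H_a\|/2$, which implies $\langle v_a,H_a\rangle\ge\|H_a\|/2$. Conditionally, $\langle v_a,Z_a^-\rangle$ is then normal with variance one and mean at least $\mu\sqrt t/3$. This mean exceeds $\log K$ by a polynomial factor. The test again errs with probability $o(1)$, contradicting the conjecture. □

## 8 Conclusions

Joint estimation of graphical models does not require knowing how the contexts are related. On an arbitrary unknown tree, one polynomial-time estimator pays for the root at the pooled rate and pays for each change once, for Gaussian or nonparanormal data. Up to logarithms, its only additional risk is $\min\{p,r\sqrt K\}/n$. Under the bipartite planted clique conjecture, this term is necessary up to subpolynomial factors when $n\ge p$ or $r^2K\le np$. Closing the remaining parameter range and reducing the logarithmic factors are open problems.
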